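# Exact adaptive pointwise estimation of small and vanishing Sobolev densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate at a point $x_0$ a density $f$ on $\mathbb R^d$ from a Sobolev class $W(\beta,L)$ with unknown $\beta$ and $L$. The exact adaptive constant was known for $d=1$ when $f(x_0)$ is at least of order $1/\log n$. We remove this restriction. For $d\ge3$ and $\beta\neq 2+d/2$, and for $d\le 2$ and $\beta<2+d/2$, one estimator is exactly adaptive at each value of $f(x_0)$, zero included. At low values the Gaussian constant gives way to a Poisson entropy constant for rough densities, and to the constant of a Hardy-type inequality for smooth ones. For $d=1$ and $\beta>5/2$ we also find a zone where adaptation costs nothing, even in the constant.

**Keywords** Density estimation, exact asymptotics, low density, pointwise risk, sharp adaptation

**MSC (2020):** Primary 62G07; secondary 62G20.

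## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. Write $\mathcal Fu(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. For $\beta>d/2$ and $L>0$, put

$$|u|_\beta^2=(2\pi)^{-d}\int|\mathcal Fu(\xi)|^2|\xi|^{2\beta}d\xi,\qquad W(\beta,L)=\Big\{f\ge0:\ \int f=1,\ |f|_\beta\le L\Big\}.$$

The space $H^\beta=\{u\in\mathbb L_2:|u|_\beta<\infty\}$ consists of continuous functions and contains $W(\beta,L)$. We take $x_0=0$ and call $a=f(0)$ the *level*. An estimator $T_n$ is judged by $E_f|T_n-a|^q$, with $q>0$ fixed.

In Gaussian white noise, Lepskii [16] showed that not knowing the regularity costs a logarithmic factor at a point; see also Brown and Low [2]. Exact constants in that model are due to Lepski and Spokoiny [17], Tsybakov [24], and Klemelä and Tsybakov [13]. For densities, exact adaptation in $\mathbb L_2$ goes back to Efromovich [7] and Golubev [10]. Korostelev and Nussbaum [14] found the minimax constant in sup-norm.

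Our starting point is Butucea [4], which sharpens the rate result [3]. For $d=1$ she obtained the exact normalization $c(\beta,L,q,a)(\log n/n)^{(\beta-1/2)/2\beta}$. In her setting $L$ is known, $\beta$ lies in a grid, and $a\ge\rho_n$ with $\liminf\rho_n\log n>0$. Her constant vanishes at $a=0$, and the truncation excludes every polynomially small level.

At such levels the literature gives rates. Patschkowski and Rohde [19] obtained level-dependent rates on Hölder classes of regularity at most 2. Ray and Schmidt-Hieber [20] treated higher regularity in a related Gaussian model, under a flatness condition. The oracle inequality of Goldenshluger and Lepski [9] also reflects the local size of $f$. Exact constants cannot simply be transferred from white noise, because asymptotic equivalence fails for small densities [21].

We study the exact problem on the untruncated class. Four regimes appear.

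1. At moderate levels the constant is Gaussian, but the logarithm depends on the level. For $d=1$, $\log n$ becomes $\log(na^{\beta-1})$. At a fixed level $a>0$, the constant of [4] can be lowered, and we find its best value.
2. If $\beta<2+d/2$, the lowest levels are governed by an extremal problem for the Poisson entropy.
3. If $\beta>2+d/2$ and $d\ge3$, they are governed by the curvature of $f$. The constant at a zero involves the scattering length of the potential $|\xi|^{-2\beta}$.
4. If $\beta>5/2$ and $d=1$, then between the levels $n^{-2/3}$ and $n^{-1/(\beta-1)}$ the value $f(0)$ is a regular parameter. It can be estimated efficiently without knowing $\beta$ or $L$.

Several tools are borrowed. Tests between convex sets come from Le Cam [15] and Birgé [1]. Estimation by bisection and the Hellinger modulus come from Donoho and Liu [6], and bisection with unions of convex sets from Juditsky and Nemirovski [12]. Cai and Low [5] related adaptation to a modulus between two classes. Our lower bound follows the two-point scheme of [16, 2, 24]. The main new step is Theorem 4.2, which gives the sharp separation between a rough and a smooth class at every level. Its proof is a compactness argument at two scales, in the spirit of concentration-compactness.

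## 2 Results

Put $s=\beta-d/2$ and $\sigma=\min(s,2)$. We always assume $s\ne2$, and distinguish three cases:

$$\text{(I) } s<2;\qquad\text{(II) } s>2,\ d\ge3;\qquad\text{(III) } s>2,\ d\le2.$$

**Rates.** Let $r(a,\varepsilon)=a^{1/4}\varepsilon^{1/2}\vee\varepsilon^{2/3}$ if $d=1$, and $r(a,\varepsilon)=\varepsilon^{1/2}$ if $d\ge2$. Let

$$\varphi_\beta(a,\varepsilon)=\begin{cases}(a\varepsilon)^{s/2\beta}\vee\varepsilon^{s/(2\beta-\sigma)}&\text{in cases I and II},\\ (a\varepsilon)^{s/2\beta}\vee r(a,\varepsilon)&\text{in case III}.\end{cases}$$

Write $\varphi_n=\varphi_\beta(a,1/n)$ and $r_n(a)=r(a,1/n)$. The first plays the role of the rate at level $a$ for known $\beta$, and the second is its order as $\beta\to\infty$. The price of adaptation is measured by

$$\Lambda_n=q\log\frac{\varphi_n}{r_n(a+\varphi_n)},\qquad \lambda_n=\Lambda_n\vee\sqrt{\log n},\qquad\varepsilon_n=\frac{\lambda_n}n.$$

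**Available radius.** A density spends part of the radius $L$ on reaching a given level or curvature. With infima over $g\ge0$ such that $\int g\le1$, define

$$e_0=\inf\{|g|_\beta^2:g(0)=1\},\qquad e_1=\inf\{|g|_\beta^2:g(0)=0,\ \Delta g(0)=2d\},$$

the latter for $s>2$ only. Put $\gamma_0=(2\beta+d)/d$, $\gamma_1=(2\beta+d)/(d+2)$ and

$$L_{a,b}=(L^2-e_0a^{\gamma_0}-e_1b^{\gamma_1})_+^{1/2},\qquad L_a=(L^2-e_0a^{\gamma_0})_+^{1/2}.$$

Let $\Theta$ be the set of $\theta=(\beta,L,a)$ with $s\ne2$, $a\ge0$ and $L_a>0$. Set $W(\theta)=\{f\in W(\beta,L):f(0)=a\}$. By Lemma 3.2 below, the condition $L_a>0$ leaves out only the highest level of the class.

**Extremal problem.** For $p\ge0$, $w\ge0$ and $w+py\ge0$, let

$$\Phi_p(y,w)=y^2\int_0^1\frac{1-t}{w+pty}\,dt,\qquad\Phi_p(0,0)=0,$$

and let $\Phi_p=\infty$ elsewhere. Thus $\Phi_0(y,w)=y^2/2w$, while $\Phi_1(y,w)=(w+y)\log(1+y/w)-y$ is the Poisson entropy. Define

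$$J_{a,b,p}(u)=\int\Phi_p\big(u(x),\,a-pu(0)+b|x|^2\big)dx,$$

$$\omega_\beta(L;a,b,p;\varepsilon)=\sup\{|u(0)|:u\in H^\beta,\ |u|_\beta\le L,\ J_{a,b,p}(u)\le\varepsilon\}.$$

The normalization and the risk are

$$\psi_n(\theta)=\begin{cases}\omega_\beta(L_a;a,0,1;\varepsilon_n)&\text{in case I},\\ \max_{b\ge0}\omega_\beta(L_{a,b};a,b,0;\varepsilon_n)&\text{in case II},\\ \omega_\beta(L_a;a,0,0;\varepsilon_n)\vee r(a,\varepsilon_n)&\text{in case III},\end{cases}$$

$$R_n(T_n,\theta)=\sup_{f\in W(\theta)}\psi_n(\theta)^{-q}E_f|T_n-a|^q.$$

**Definition 2.1** *An estimator $T_n$ is **nearly adaptive** if $\sup_{\theta\in\mathcal K}R_n(T_n,\theta)=O(n^\delta)$ for every compact $\mathcal K\subset\Theta$ and every $\delta>0$.*

This allows any logarithmic loss. It excludes only estimators that lose a power of $n$ somewhere.

### 2.1 Exact adaptive estimation procedure

Fix a compact $\mathcal K\subset\Theta$, a number $\eta>0$, and a number $M$ larger than all levels in $\mathcal K$.

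First, for a threshold $t\in(0,M)$, divide the set $\{\theta\in\mathcal K:|a-t|\ge(1+2\eta)\psi_n(\theta)\}$ into cells. A cell is determined by the sign of $a-t$ and by the integer parts of $\log^2n$ times

$$\beta,\qquad L,\qquad\log(a+1/n),\qquad\log|a-t|.$$

There are $O(\log^{10}n)$ cells. Call a cell upper if $a>t$ on it, and lower otherwise. For a cell $S$, let $\mathcal W_S$ be the convex hull of $\bigcup_{\theta\in S}W(\theta)$, and let

$$\pi_S=\sup_{\theta\in S}\big(|a-t|/\psi_n(\theta)\big)^q.$$

Second, for each lower cell $S$ and upper cell $S'$, choose a nonrandomized test between them that minimizes, up to $1/n$,

$$\pi_S\sup_{f\in\mathcal W_S}P_f(S'\text{ wins})+\pi_{S'}\sup_{g\in\mathcal W_{S'}}P_g(S\text{ wins}).\tag{2.1}$$

Decide that $f(0)>t$ if some upper cell wins against every lower cell, and that $f(0)<t$ otherwise.

Third, bisect $[0,M]$ according to these decisions until the interval is shorter than $1/n$, and return its midpoint.

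The estimator $T_n^*$ is obtained by letting $\mathcal K$ increase to $\Theta$ and $\eta$ decrease to $0$ slowly with $n$, as specified in Section 5.1. It depends only on $d$, $q$ and the sample. We make no claim about its computational cost.

### 2.2 Statement of results

**Theorem 2.2** *For every compact $\mathcal K\subset\Theta$,*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}R_n(T_n^*,\theta)\le1.\tag{2.2}$$

*For every nearly adaptive estimator $T_n$ and every $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\theta\in\mathcal K:\ \Lambda_n\ge c\log n}R_n(T_n,\theta)\ge1.\tag{2.3}$$

*In cases I and II, the condition $\Lambda_n\ge c\log n$ holds at all levels when $c$ is small and $n$ is large.*

Note the infimum over $\theta$ in (2.3). A gain by a constant factor at any one regularity, radius and level forces the loss of a power of $n$ elsewhere. In case III the condition on $\Lambda_n$ amounts to $a\ge n^{-1/(\beta-1)+c'}$ for some $c'>0$.

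To evaluate $\psi_n$, let $\Omega_d$ be the area of the unit sphere. Put

$$\nu_0=\frac d{2\beta},\qquad I_0=\frac{\Omega_d}{(2\pi)^d}\,\frac\pi{2\beta\sin\pi\nu_0},$$

$$\nu_1=\frac{d-2}{2\beta-2},\qquad I_1=\frac{(d-2)\Omega_d}{(2\pi)^d}\,\frac{\Gamma(1-\nu_1)}{\Gamma(1+\nu_1)}\,(2\beta-2)^{-2\nu_1}\quad(d\ge3),$$

and $C_k=I_k\nu_k^{-\nu_k}(1-\nu_k)^{\nu_k-1}$.

**Theorem 2.3** *Fix $\beta$ and $L$, and let $a=a_n$ keep $\theta$ in a compact subset of $\Theta$.*

*(a) Gaussian regime. If $a\,(n/\log n)^{\sigma/(2\beta-\sigma)}\to\infty$ and $\Lambda_n\ge c\log n$, then*

$$\psi_n^2\sim C_0L_a^{2\nu_0}\Big(\frac{2a\Lambda_n}n\Big)^{1-\nu_0},\qquad\Lambda_n\sim\frac q{4\beta}\times\begin{cases}\log(na^{\beta-1}),&d=1,\\ \log(n^da^{2\beta-d}),&d\ge2.\end{cases}$$

*(b) Poisson regime. In case I, at $a=0$,*

$$\psi_n\sim\omega_\beta(1;0,0,1;1)\,L^{\frac d{s+d}}\Big(\frac{\Lambda_n}n\Big)^{\frac s{s+d}},\qquad\frac{\Lambda_n}{q\log n}=\begin{cases}\frac{2-s}{4(s+1)},&d=1,\\[2pt] \frac{d-s}{2(s+d)},&d\ge2.\end{cases}$$

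*If $d=\beta=1$, then at every level $\Lambda_n\sim\frac q4\log n$, and $\psi_n$ is the root $\psi$ of*

$$2\int_a^{a+\psi}\Big(y\log\frac y{a+\psi}-y+a+\psi\Big)^{1/2}dy=\Big(L^2-\frac{16}9a^3\Big)^{1/2}\varepsilon_n^{1/2}.\tag{2.4}$$

*(c) Curvature regime. In case II, at $a=0$,*

$$\psi_n^2\sim C_1\max_{b\ge0}\,(L^2-e_1b^{\gamma_1})_+^{\nu_1}\Big(\frac{q\nu_1b\log n}n\Big)^{1-\nu_1}.$$

For $d=1$ and $a=n^{-o(1)}$, part (a) is the normalization of [4] with $L_a$ in place of $L$. This agrees with the lower bound of [4], which is a supremum over $f$ approached as $a\to0$. At polynomially small levels the logarithm of [4] is too large when $\beta>1$ and too small when $\beta<1$. So the formula of [4] does need a truncation.

The next result concerns lower levels in case III.

**Theorem 2.4** *Let $d=1$. There is a nearly adaptive estimator $T_n^{**}$ that satisfies (2.2) on each set $\{\theta\in\mathcal K:\Lambda_n\ge c\log n\}$ and has the following further property. Let $\beta>5/2$, $L>0$ and $n^{-2/3+c}\le a_n\le n^{-1/(\beta-1)-c}$ for some $c>0$. Put $b_*=(L^2/e_1)^{1/\gamma_1}$ and*

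$$\widetilde R_n(T_n)=\sup_{f\in W(\beta,L):\ a_n/2\le f(0)\le2a_n}E_f\left|\frac{\sqrt{\pi n}\,(T_n-f(0))}{(b_*f(0))^{1/4}}\right|^q.$$

*Then, with the infimum over all estimators and $Z$ standard normal,*

$$\lim_n\widetilde R_n(T_n^{**})=\lim_n\inf_{T_n}\widetilde R_n(T_n)=E|Z|^q.$$

The results have three limitations. They exclude $s=2$. They are uniform on compact sets of $\beta$, whereas [4] lets the grid grow at an explicit speed. At the levels of case III not covered by (2.3) or Theorem 2.4, the bound (2.2) holds, but we do not claim that it is exact.

## 3 Auxiliary results

Positive constants $C,c$ may depend on $d$, $q$ and the compact set of parameters in use. We denote the unit ball by $B$. Since $|\mathcal Ff|\le1$ for a density,

$$|f|_\beta^2\le|f|_{\beta'}^2+C(\beta'-\beta)\qquad\text{for }\beta\le\beta'.\tag{3.1}$$

For $f\in W(\beta,L)$, Fourier inversion and the Cauchy–Schwarz inequality give

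$$|f(x)+f(-x)-2f(0)|\le C\int|\mathcal Ff(\xi)|\min(1,|x|^2|\xi|^2)\,d\xi\le C|x|^\sigma.\tag{3.2}$$

Let $\dot H^\beta$ be the set of continuous functions of polynomial growth whose Fourier transform is a function away from the origin, with $|u|_\beta<\infty$. Write $|u|_{\beta,\Sigma}$ when the integral is restricted to a compact annulus $\Sigma$ not containing $0$.

**Lemma 3.1** *For some integer $m$ and all $u\in H^\beta$,*

$$|u(x)|\le C\big(|u|_\beta+\|u\|_{\mathbb L_1(B)}\big)(1+|x|)^m.\tag{3.3}$$

*Suppose $\beta_n\to\beta>d/2$, $u_n\in H^{\beta_n}$, and $|u_n|_{\beta_n}+\|u_n\|_{\mathbb L_1(B)}$ is bounded. Then a subsequence converges locally uniformly, and locally in $C^2$ if $s>2$, to some $u\in\dot H^\beta$. Moreover $|u|_{\beta,\Sigma}\le\liminf|u_n|_{\beta_n,\Sigma}$ for every $\Sigma$.*

**Proof.** Take $m>s+3$ and split $\mathcal Fu$ at $|\xi|=1$. By Cauchy–Schwarz, the high-frequency part has Hölder norm at most $C|u|_\beta$, of any fixed order less than $s$. The derivatives of order $m$ of the low-frequency part are bounded by $C|u|_\beta$. So $u$ is a polynomial of degree less than $m$, plus a function bounded by $C|u|_\beta(1+|x|)^m$. The coefficients of the polynomial are controlled by its norm in $\mathbb L_1(B)$.

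This gives (3.3) and, by the Arzelà–Ascoli theorem, the convergence. By (3.3), $u_n\to u$ as tempered distributions. Hence $\mathcal Fu_n\to\mathcal Fu$ weakly in $\mathbb L_2(\Sigma)$, which gives the last claim. □

**Lemma 3.2** *The constants $e_0,e_1$ are positive and continuous in $\beta$. If $g\ge0$ and $\int g\le1$, then $|g|_\beta^2\ge e_0g(0)^{\gamma_0}$. If also $s>2$ and $g(0)=0$, then $|g|_\beta^2\ge e_1(\Delta g(0)/2d)^{\gamma_1}$. For any prescribed positive value of $g(0)$, respectively $\Delta g(0)$, the bound is approached by radial $g\in C_c^\infty$ with $\int g<1$.*

**Proof.** The dilation $g\mapsto t^dg(t\,\cdot)$ preserves mass. It multiplies $|g|_\beta^2$, $g(0)$ and $\Delta g(0)$ by $t^{2\beta+d}$, $t^d$ and $t^{d+2}$. This gives the inequalities.

Averaging over rotations preserves $g(0)$ and $\Delta g(0)$ and does not increase $|g|_\beta$. Multiply a radial $g$ by a wide cutoff and by a constant slightly below one, and then mollify. This yields radial nonnegative $\tilde g\in C_c^\infty$ arbitrarily close to $g$ in $H^\beta$.

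For $e_1$, all these $\tilde g$ are convex on a fixed small ball, so $\tilde g\ge\tilde g(0)$ there. Subtract $\tilde g(0)\chi$, where $\chi$ is a fixed radial cutoff supported in that ball and equal to one near $0$. In both cases a dilation close to the identity restores the prescribed value.

These smooth functions show that $e_0,e_1$ are upper semicontinuous. Lemma 3.1 and Fatou's lemma show that they are lower semicontinuous and attained, hence positive. □

**Lemma 3.3** *Consider $\omega=\omega_\beta(L;a,b,p;1)$ and $J=J_{a,b,p}$ for $L,a,b,p\ge0$, with $bp=0$, and with $b=0$ if $d\le2$.*

1. *The supremum defining $\omega$ is unchanged if $H^\beta$ is replaced by $\dot H^\beta$.*
2. *If $L>0$ and $a+b+p>0$, then $\omega>0$. It is approached by functions $u\in C_c^\infty$ for which $|u|_\beta<L$ and $J(u)<1$ hold at the given parameters and at all nearby ones. If $p=0$, one may take $u$ even with $u(0)<0$.*
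3. *$\omega$ is finite and continuous in $(\beta,L,a,b,p)$.*

**Proof.** The function $\Phi_p(y,w)$ is convex in $(y,w)$ and lower semicontinuous in $(p,y,w)$. When $w>0$ and $w+py\ge0$,

$$\frac{y^2}{2(w+p|y|)}\le\Phi_p(y,w)\le\frac{y^2}w.\tag{3.4}$$

In particular $J$ is convex and $J(0)=0$.

1\. Let $u\in\dot H^\beta$ with $J(u)\le1$. If $b=0$, then $u\in\mathbb L_1+\mathbb L_2$ by (3.4). So $\mathcal Fu$ is locally square integrable, and $u\in H^\beta$.

If $b>0$, then $u\in\mathbb L_2(|x|^{-2}dx)$. Let $k$ be a Schwartz function with $0\le\mathcal Fk\le1$ and $\mathcal Fk=1$ near $0$, and put $k_R=R^{-d}k(\cdot/R)$. Then $u-k_R*u$ lies in $H^\beta$ and has seminorm at most $|u|_\beta$. By Cauchy–Schwarz, $k_R*u(x)=O(R^{1-d/2})\to0$ for each $x$ as $R\to\infty$. Also $|k_R*u|$ is dominated by a multiple of the maximal function of $u$. The maximal operator is bounded on $\mathbb L_2(|x|^{-2}dx)$ for $d\ge3$ [18]. Hence $J(u-k_R*u)\to J(u)$. Multiplying by a factor tending to one restores the constraint.

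2\. A small multiple of a nonpositive bump with its minimum at $0$ is feasible, so $\omega>0$. Now take a feasible $u$ with $u(0)\neq0$, and multiply it by $1-\eta$. Both constraints become strict. Approximate the result in $H^\beta$, hence uniformly and in $\mathbb L_2$, by functions in $C_c^\infty$.

If $p=0$, then $J$ is continuous on $H^\beta$, because $(a+b|x|^2)^{-1}\in\mathbb L_1+\mathbb L_\infty$. We may symmetrize $u$ and change its sign.

If $p>0$, then $a-pu(0)>0$ because $J(u)<\infty$. We must preserve the inequality $a+p(u-u(0))\ge0$. If $a>0$, it has slack $\eta a$. If $a=0$, then $u(0)=\min u$, and we translate the approximation so that its minimum is at $0$. The factor $\Phi_p(y,w)/y^2$ is continuous and at most $1/w$ on $\{w>0,\ w+py\ge0\}$, so the values of $J$ converge.

For the final $u$, dominated convergence shows that both constraints persist at nearby parameters.

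3\. Lower semicontinuity follows from part 2, since $\omega=0$ when $L=0$ or $a+b+p=0$. For feasible $u$, (3.4) gives $\int_Bu^2\le C(1+\sup_B|u|)$. Together with (3.3), this bounds $\sup_B|u|$. Lemma 3.1, Fatou's lemma and part 1 now give upper semicontinuity. □

We use the following amplitude, bandwidth and local size of the density:

$$\kappa_n=\varphi_\beta(a,\varepsilon_n),\qquad h_n=\kappa_n^{1/s},\qquad v_n=a\vee h_n^\sigma.$$

Put $A_n=a/v_n$, $p_n=\kappa_n/v_n$ and $\mu_n=h_n^2/v_n$.

**Lemma 3.4** *The following hold uniformly on a compact $\mathcal K\subset\Theta$, for large $n$.*

1. *We have $\psi_n\asymp\kappa_n$, $\ r_n(a)\le\varphi_n\le\kappa_n\le\lambda_n\varphi_n$, $\ \lambda_n\le C\log n$ and $h_n\le n^{-c}$. In cases I and II, $\Lambda_n\ge c\log n$.*
2. *Changing $\beta$, $L$ and $\log(a+1/n)$ by $O(\log^{-2}n)$ multiplies $\psi_n$ by $1+o(1)$.*
3. *Let $\theta_n\in\mathcal K$ satisfy $\Lambda_n\ge c\sqrt{\log n}$. Then*

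$$\kappa_n^2h_n^d=v_n\varepsilon_n.\tag{3.5}$$

*Along a subsequence, $\theta_n\to(\beta,L,a)$, $(A_n,p_n,\mu_n)\to(A,p,\mu)$ and*

$$\psi_n/\kappa_n\to c^*=\max_b\omega_\beta(L_{a,b};A,b\mu,p;1)>0.\tag{3.6}$$

*Here $\max(A,p,\mu)=1$, with $p=0$ outside case I and $\mu=0$ outside case II. If $p+\mu>0$, then $a=0$. If $\mu=0$, we take $b=0$ and $L_{a,b}=L_a$.*

**Proof.** In cases I and II, (3.5) follows by checking each of the two terms of $\varphi_\beta$. The substitution $u\mapsto\kappa_nu(\cdot/h_n)$ preserves $|u|_\beta$, and gives

$$\frac{\psi_n}{\kappa_n}=\omega_\beta(L_a;A_n,0,p_n;1)\ \text{ in case I},\qquad\frac{\psi_n}{\kappa_n}=\max_b\omega_\beta(L_{a,b};A_n,b\mu_n,0;1)\ \text{ in case II}.$$

In case I, $A_n\vee p_n=1$ and $\mu_n\to0$. In case II, $A_n\vee\mu_n=1$ and $p_n\to0$. By Lemmas 3.2 and 3.3, the right-hand sides are positive continuous functions on compact sets.

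In case III, scaling gives

$$\psi_n=\big[(a\varepsilon_n)^{s/2\beta}\omega_\beta(L_a;1,0,0;1)\big]\vee r(a,\varepsilon_n).$$

If $\Lambda_n\ge c\sqrt{\log n}$, the ratio of the first term to the second tends to infinity. Then $\kappa_n^2=a\varepsilon_nh_n^{-d}$, and $\kappa_n/r(a,\varepsilon_n)\to\infty$ forces $h_n^2/a\to0$. This proves part 3 and $\psi_n\asymp\kappa_n$.

Part 2 follows from the same formulas. Indeed $v_n\ge n^{-2/3}$ in cases I and II, and in all cases $\varphi_\beta(a,\varepsilon)$ depends on $a$ only through $a\vee n^{-2/3}$ when $1/n\le\varepsilon\le1$.

It remains to bound $\Lambda_n$ from below in cases I and II; the rest of part 1 is then immediate. If $d\ge2$, then $\sigma<d$, so $s/(2\beta-\sigma)<1/2$. If $d=1$, put $\bar a=a\vee n^{-s/(s+1)}$. Then $\varphi_n=(\bar a/n)^{s/2\beta}$ and $a+\varphi_n\asymp\bar a$, so

$$\Lambda_n=\frac q{4\beta}\log(n\bar a^{\beta-1})+O(1).$$

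This is at least $c\log n$, because $s(s-1/2)<s+1$ for $0<s<2$. □

**Lemma 3.5** *Let $f,g\in W(\beta,L)$ and $H^2=\int(\sqrt f-\sqrt g)^2$. Then $|f(0)-g(0)|\le C\varphi_\beta(f(0),H^2)$.*

**Proof.** Put $a=f(0)$ and $y=|f(0)-g(0)|\le C$. Apply to $f-g$ a bounded kernel of order greater than $s$, supported in $B$, with bandwidth $h$. Its bias is at most $C'h^s$. By Cauchy–Schwarz and (3.2), whenever $h\le h_0=(y/2C')^{1/s}$,

$$y^2\le CH^2h^{-d}(a+y+h^\sigma).$$

The choice $h=h_0$ proves the claim, except when $d=1$ and $s>2$. In that case take $h=\min(h_0,\sqrt{a+y})$. We get either $y^{2+1/s}\le CH^2(a+y)$ or $y^2\le CH^2\sqrt{a+y}$. Each implies the claim, since $s/(s+1)>2/3$ and $H^2\le2$. □

**Proof of Theorem 2.3.** The values of $\Lambda_n$ follow from its definition. In part (c), $\Lambda_n=\frac12q\nu_1\log n$.

For $k=0,1$, put $N_k(u)=\int u^2|x|^{-2k}dx$. We claim that

$$u(0)^2\le I_k\big(|u|_\beta^2+N_k(u)\big),\qquad u\in H^\beta,\tag{3.7}$$

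with equality for some $u\neq0$. For $k=0$ this is the Cauchy–Schwarz argument of Taikov [23], since $I_0=(2\pi)^{-d}\int(1+|\xi|^{2\beta})^{-1}d\xi$.

For $k=1$ we use the zero-energy solution for an inverse power potential (see [8]). With $\nu=\nu_1$ and the Macdonald function $K_\nu$, put

$$V(\xi)=\frac2{\Gamma(\nu)}\Big(\frac z2\Big)^\nu K_\nu(z),\qquad z=\frac{|\xi|^{1-\beta}}{\beta-1}.$$

Bessel's equation gives $\Delta V=|\xi|^{-2\beta}V$. The function $V$ vanishes to infinite order at $0$. At infinity it has the differentiable expansion

$$V(\xi)=1-\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}(2\beta-2)^{-2\nu}|\xi|^{2-d}+O(|\xi|^{2-2\beta}).$$

Define $u_*\in H^\beta$ by $\mathcal Fu_*=|\xi|^{-2\beta}V=\Delta V$. The divergence theorem gives $u_*(0)=I_1$.

Since $u_*|x|^{-2}\in\mathbb L_1+\mathbb L_2$, the function $\mathcal F(u_*|x|^{-2})+V-1$ is the sum of a function vanishing at infinity and a function in $\mathbb L_2$. It is harmonic, hence zero. Thus

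$$|\xi|^{2\beta}\mathcal Fu_*+\mathcal F(u_*|x|^{-2})=1.$$

So $u_*$ represents evaluation at $0$ for the quadratic form $|u|_\beta^2+N_1(u)$. This proves (3.7).

Optimizing (3.7) over dilations gives $u(0)^2\le C_k|u|_\beta^{2\nu_k}N_k(u)^{1-\nu_k}$. Equality holds for all multiples and dilates of the extremal function. This proves (c). It also proves (a), by (3.6) with $(A,p,\mu)=(1,0,0)$.

The first formula in (b) follows by scaling. For $d=\beta=1$ we use the device of Sz.-Nagy [22]. If $g(0)=1$ and $\int g\le1$, then $|g|_1\ge\int|g'|\sqrt g\ge4/3$, with equality for $g=(1-2|x|/3)_+^2$. So $e_0=16/9$.

Next let $u$ be feasible with $u(0)=\pm\psi$, and put $w=a\mp\psi$. Then

$$L_a\sqrt{\varepsilon_n}\ge\int|u'|\,\Phi_1(u,w)^{1/2}dx\ge2\int_0^\psi\Phi_1(\pm y,w)^{1/2}dy.$$

For $0\le y\le\psi$, the integral formula for $\Phi_1$ gives $\Phi_1(-y,a+\psi)\le\Phi_1(y,a-\psi)$. So the right-hand side is at least the left-hand side of (2.4), which increases with $\psi$. Equality holds for the even function with $u(0)=-\psi$ and $u'=L_a\varepsilon_n^{-1/2}\Phi_1(u,a+\psi)^{1/2}$ on $(0,\infty)$. □

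## 4 Exponential inequalities and applications

### 4.1 Exponential bounds

For $0<\alpha\le1/2$, put

$$D_\alpha(f,g)=\int\frac{(1-\alpha)f+\alpha g-f^{1-\alpha}g^\alpha}\alpha.$$

The numerator is nonnegative and concave in $\alpha$. So the integrand is nonincreasing in $\alpha$, and $D_\alpha\ge D_{1/2}=H^2$. Where $g>0$, Taylor's formula writes the integrand as

$$(1-\alpha)(f-g)^2\int_0^1\frac{(1-t)\,g^\alpha}{(g+t(f-g))^{1+\alpha}}\,dt.\tag{4.1}$$

The first lemma is a weighted form of the classical bound of [15, 1].

**Lemma 4.1** *Let $\mathcal U,\mathcal V$ be convex sets of densities with $D_\alpha(f,g)\ge D$ on $\mathcal U\times\mathcal V$, and let $\pi_1,\pi_2>0$. Some nonrandomized test satisfies*

$$\pi_1\sup_{f\in\mathcal U}P_f(\text{error})+\pi_2\sup_{g\in\mathcal V}P_g(\text{error})\le2\pi_1^{1-\alpha}\pi_2^\alpha e^{-\alpha nD}.$$

**Proof.** We have $\int f^{1-\alpha}g^\alpha\le e^{-\alpha D}$. Let $P$ and $Q$ be finite mixtures of densities $f^{\otimes n}$, $f\in\mathcal U$, and $g^{\otimes n}$, $g\in\mathcal V$. The conditional densities of one coordinate given the previous ones belong to $\mathcal U$ and $\mathcal V$. Integrating one coordinate at a time gives $\int P^{1-\alpha}Q^\alpha\le e^{-\alpha nD}$. Hence

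$$\int\min(\pi_1P,\pi_2Q)\le\pi_1^{1-\alpha}\pi_2^\alpha e^{-\alpha nD}.$$

The minimax theorem, on the weak-* compact set of randomized tests, gives one test with this bound for all $P,Q$. Rounding it at $1/2$ at most doubles the errors. □

From now on $\alpha=(\log n)^{-1/4}$.

**Theorem 4.2** *Fix a compact $\mathcal K\subset\Theta$ and $\eta>0$. There is $c>0$ such that the following holds for large $n$. Let $\theta=(\beta,L,a)$ and $\theta'=(\beta',L',a')$ lie in $\mathcal K$, with $\beta\le\beta'$ and $z=|a-a'|/\psi_n(\theta)\ge1+\eta$. Then, for all $f\in W(\theta)$ and $g\in W(\theta')$,*

$$nD_\alpha(f,g)\ge q\log\frac{|a-a'|}{\psi_n(\theta')}+c\,z\,\lambda_n(\theta).$$

**Proof.** Denote the first term on the right by $\tau$. Quantities without a prime refer to $\theta$. If the theorem is false, there is a sequence of examples with

$$nD_\alpha(f,g)\le\tau+o(z\lambda_n).\tag{4.2}$$

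We pass to subsequences freely. Averaging over rotations preserves the classes and, by joint convexity, does not increase $D_\alpha$. So we may take $f$ and $g$ radial.

*Step 1: $g$ is much smoother than $f$.* By (3.1), $g\in W(\beta,C)$. For $t>0$ we have $\varphi_\beta(a,t\varepsilon)\le(t\vee t^c)\varphi_\beta(a,\varepsilon)$. Lemma 3.5 and $\psi_n\asymp\kappa_n$ therefore give $nH^2\ge cz\lambda_n$. By (4.2),

$$\tau\ge cz\lambda_n.\tag{4.3}$$

Since $\tau=O(\log n)$, it follows that $z=O(\log n)$ and

$$\psi_n(\theta)/\psi_n(\theta')\ge\exp(c\sqrt{\log n}).\tag{4.4}$$

Put $a_0=\varphi_\beta(0,1/n)$, $\bar a=a\vee a_0$ and $\bar a'=a'\vee a_0$. The function $\varphi_\beta(\cdot,1/n)$ equals $a_0$ on $[0,a_0]$, and is a maximum of powers with exponents at most $1/2$. Thus $\varphi_n\le\sqrt{a_0\bar a}$. Since $|a-a'|\le C\varphi_n\log^2n$, we obtain

$$\bar a\le C\bar a'\log^4n.\tag{4.5}$$

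Hence $\psi_n(\theta)\le C\varphi_\beta(a',1/n)\log^3n$. If $(\beta'-\beta)\log n$ were bounded, we would have $\varphi_\beta(a',1/n)\asymp\varphi_{\beta'}(a',1/n)\le C\psi_n(\theta')$, contrary to (4.4). Therefore

$$h_n^{\beta'-\beta}\to0.\tag{4.6}$$

*Step 2: the size of $\tau$.* Since $\psi_n(\theta')\ge cr_n(a')$,

$$\tau\le\Lambda_n+q\log\frac{r_n(a+\varphi_n)}{r_n(a')}+O(\log\log n).\tag{4.7}$$

The middle term is zero if $d\ge2$. If $d=1$ and $s>2$, then $a_0=n^{-2/3}$, and the term is at most $C\log\log n$ by (4.5). If $d=1$ and $s<2$, it is $O(\log n)=O(\Lambda_n)$. In every case, (4.2) and (4.3) now give

$$\Lambda_n\ge c\lambda_n,\qquad z=O(1),\qquad D_\alpha(f,g)=O(\varepsilon_n).$$

So Lemma 3.4(3) applies. We now index the examples by $n$, and write $\beta,L,a,A,p,\mu$ for the limits.

*Step 3: the limit at scale $h_n$.* Put

$$u_n(x)=\frac{(f_n-g_n)(h_nx)}{\kappa_n},\qquad F_n(x)=\frac{f_n(h_nx)}{v_n},\qquad G_n(x)=\frac{g_n(h_nx)}{v_n},$$

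so that $F_n=G_n+p_nu_n$. By (3.2) and radial symmetry, $F_n$ and $G_n$ are locally bounded. By (3.5),

$$\int\frac{u_n^2}{F_n+G_n}\le\frac{2H^2}{\varepsilon_n}=O(1).\tag{4.8}$$

Also $|u_n|_{\beta_n}=|f_n-g_n|_{\beta_n}\le C$. Lemma 3.1 gives limits $u_n\to u$ and $f_n\to f_\infty$. They satisfy

$$|u(0)|\ge(1+\eta)c^*,\qquad f_\infty\ge0,\qquad\int f_\infty\le1,\qquad f_\infty(0)=a.\tag{4.9}$$

Let $b=0$ if $\mu=0$, and $b=\Delta f_\infty(0)/2d$ if $\mu>0$. In the latter case $f_\infty(0)=0$, so $b\ge0$. We claim that, locally uniformly,

$$G_n(x)\to w(x)=A-pu(0)+b\mu|x|^2.$$

If $s<2$, apply (3.2) to $g_n$ with its own regularity. The local oscillation of $G_n$ is then $O(h_n^{\sigma_n'-s_n})$, which tends to zero by (4.6), and $G_n(0)=A_n-p_nu_n(0)$. If $s>2$, the $C^2$ convergence of the radial functions $f_n$ gives $F_n\to w$, and $p_n\to0$. This proves the claim.

The function $w$ is not identically zero. Suppose it were. If $p=0$, then $F_n+G_n\to0$ locally, which contradicts (4.8) because $u(0)\ne0$. If $p>0$, then $G_n\to0$ while $F_n\ge c$ near $0$. Comparing $\alpha$ with a fixed $\alpha_0\le1/2$ gives $\liminf D_\alpha/\varepsilon_n\ge c/\alpha_0$. As $\alpha_0$ is arbitrary, this contradicts $D_\alpha=O(\varepsilon_n)$.

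In particular, if $d=1$ and $s<2$, then $w$ is a positive constant, so $a_n'\ge cv_n\ge c(a_n+\varphi_n)$. The middle term of (4.7) is then bounded above. Thus $\tau\le(1+o(1))\lambda_n$ in all cases. Since $w>0$ almost everywhere, (4.1), (3.5), (4.2) and Fatou's lemma give

$$J_{A,b\mu,p}(u)\le\liminf D_\alpha(f_n,g_n)/\varepsilon_n\le1.$$

*Step 4: the two scales share the radius.* Fix an annulus $\Sigma$. By (4.6), $|g_n|_{\beta_n,\Sigma/h_n}\to0$. Hence $|u_n|_{\beta_n,\Sigma}=|f_n|_{\beta_n,\Sigma/h_n}+o(1)$. The sets $\Sigma$ and $\Sigma/h_n$ are eventually disjoint. Applying Lemma 3.1 and then enlarging $\Sigma$, we get

$$|u|_\beta^2+|f_\infty|_\beta^2\le L^2.$$

By Lemma 3.2, $|u|_\beta\le L_{a,b}$. Lemma 3.3(1) and (3.6) now give $|u(0)|\le c^*$, contrary to (4.9). □

### 4.2 Probability of a wrong decision

**Theorem 4.3** *Fix $\mathcal K$, $\eta$ and $M$ as in Section 2.1. For large $n$, all $\theta\in\mathcal K$, $f\in W(\theta)$ and $t\in(0,M)$ with $|a-t|\ge(1+2\eta)\psi_n(\theta)$,*

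$$P_f(\text{the decision at }t\text{ is wrong})\le C(\log n)^{10}e^{-(\log n)^{1/5}}\Big(\frac{\psi_n(\theta)}{|a-t|}\Big)^q.$$

**Proof.** For a cell $S$, put $\beta_S=\inf_S\beta$ and $L_S=\sup_SL+C\log^{-2}n$. By (3.1) and convexity, every $f\in\mathcal W_S$ lies in $W(\theta_f)$, where $\theta_f=(\beta_S,L_S,f(0))$. For large $n$, these points lie in a fixed compact neighbourhood of $\mathcal K$ in $\Theta$. By Lemma 3.4(2),

$$|f(0)-t|\ge(1+\eta)\psi_n(\theta_f),\qquad\pi_S\le2\big(|f(0)-t|/\psi_n(\theta_f)\big)^q.$$

Take cells $S,S'$ on opposite sides of $t$, named so that $\beta_S\le\beta_{S'}$. Theorem 4.2 gives, on $\mathcal W_S\times\mathcal W_{S'}$,

$$nD_\alpha(f,g)\ge\log(\pi_{S'}/2)+c\,\pi_S^{1/q}\sqrt{\log n}.$$

By Lemma 4.1 and $\pi_S\ge1$, the quantity (2.1) is at most

$$4\pi_S\exp\big(-c\,\pi_S^{1/q}(\log n)^{1/4}\big)+1/n\le e^{-(\log n)^{1/5}}.$$

A wrong decision requires the cell containing the true $\theta$ to lose at least one test. A union bound over the opposite cells finishes the proof. □

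## 5 Upper bound

### 5.1 Proof of (2.2)

Let $T$ be the output of the bisection for fixed $\mathcal K,\eta,M$. Let $f\in W(\theta)$ with $\theta\in\mathcal K$, and let $(1+3\eta)\psi_n\le y\le M$.

Suppose $y<|T-a|\le2y$. Consider the stage at which the current interval has length in $(y/(2\log n),\,y/\log n]$. This stage exists because $\psi_n\ge cn^{-2/3}$. Let $t$ be the endpoint of that interval nearest to $a$. Then $0<t<M$, the decision at $t$ was wrong, and

$$y(1-1/\log n)\le|t-a|\le2y.$$

There are $O(\log n)$ possible values of $t$. Apply Theorem 4.3 to each, and sum over $y,2y,4y,\dots$. With $\delta_n=e^{-(\log n)^{1/6}}$, we get for large $n$

$$P_f(|T-a|>y)\le\delta_n(\psi_n/y)^q\qquad\text{for all }y\ge(1+3\eta)\psi_n.\tag{5.1}$$

By Lemma 3.2, $\Theta$ is locally compact. Choose increasing compact sets $\mathcal K_j$ such that every compact subset of $\Theta$ lies in one of them, with corresponding numbers $M_j$. Choose a strictly increasing sequence $n_j\ge M_j$ such that (5.1) holds for $\mathcal K_j$ and $\eta=1/j$ whenever $n\ge n_j$. For $n_j\le n<n_{j+1}$, let $T_n^*$ be this estimator, and put $\eta_n=3/j$.

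Since $|T_n^*-a|\le n$, integrating (5.1) gives, uniformly on compact sets,

$$E_f\big[|T_n^*-a|^q\,I\{|T_n^*-a|>(1+\eta_n)\psi_n\}\big]\le C\delta_n(\log n)\,\psi_n^q.\tag{5.2}$$

As $\eta_n\to0$ and $\delta_n$ is smaller than every power of $1/\log n$, this proves (2.2). □

### 5.2 Proof of the upper bound in Theorem 2.4

Let $m=\lceil n/\log n\rceil$ and $\eta=1/\log\log n$. From the first $m$ observations, compute

$$\widehat a=T_m^*\vee\frac1n,\qquad\widehat b=\eta+\Big(-\frac1{4\pi m}\sum_{i\le m}\int_{|\xi|\le\log n}\xi^2\cos(\xi X_i)\,d\xi\Big)_+,\qquad\widehat h=\sqrt{\widehat a/\widehat b}.$$

Let $K$ be the Cauchy kernel flattened at low frequencies: $\mathcal FK(\xi)=\min(1,e^{\eta-|\xi|})$. It is even and satisfies

$$|K(x)|\le\frac C{1+x^2},\qquad\int K^2=\frac{1+2\eta}{2\pi},\qquad\int x^2K^2=\frac1{2\pi}.$$

Put $U_n=\sum_{i>m}K(X_i/\widehat h)/((n-m)\widehat h)$. Define $T_n^{**}$ as the projection of $U_n$ on the interval with centre $T_n^*$ and half-length $r_n(T_n^*)\log n$.

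The function $r_n$ is increasing and subadditive, and $r_n(y)\le y\vee n^{-2/3}$. Hence

$$|T_n^{**}-T_n^*|\le C(\psi_n+|T_n^*-a|)\log n,$$

so $T_n^{**}$ is nearly adaptive. Let $\mathcal E=\{|T_n^*-a|\le(1+\eta_n)\psi_n\}$. By (5.2), the complement of $\mathcal E$ contributes to the risk less than $\psi_n^q$ times any power of $1/\log n$. If $\Lambda_n\ge c\log n$, then on $\mathcal E$ the half-length is at most $Cr_n(a+\varphi_n)\log^2n=o(\psi_n)$. This proves the first assertion of the theorem.

Now let $a\in[a_n/2,2a_n]$. Then $\varphi_n=r_n(a)=a^{1/4}n^{-1/2}\le an^{-c}$ and $\psi_n\le Cr_n(a)\sqrt{\log n}$. On $\mathcal E$ the interval therefore contains $a$, and

$$|T_n^{**}-a|\le\min\{|U_n-a|,\ Cr_n(a)\log n\}.\tag{5.3}$$

Put $b=f''(0)/2$. Since $a\to0$, Lemmas 3.1 and 3.2 give $b\le b_*+o(1)$ uniformly. The expression in parentheses in $\widehat b$ estimates $b$ with bias $O((\log n)^{2-s})$ and variance $O(m^{-1}\log^6n)$. Using this, (2.2) and Markov's inequality, we have with probability $1-O(n^{-c})$

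$$|\widehat a/a-1|\le\eta,\qquad b_++\eta/2\le\widehat b\le b_++2\eta.$$

By (5.3), the exceptional event is negligible. Outside it, condition on the first $m$ observations.

The bias of $U_n$ is at most $C(\widehat h/\eta)^s$. This is $o(r_n(a))$, because $a^{s/2}/r_n(a)=(na^{\beta-1})^{1/2}\le n^{-c}$. For a fixed $0<\gamma<\min(s-2,1)$, Fourier inversion gives

$$\tfrac12\big(f(x)+f(-x)\big)=a+bx^2+O(|x|^{2+\gamma}).$$

So the variance of $U_n$ is at most

$$\frac{1+o(1)}{2\pi n}\Big(\frac a{\widehat h}+\widehat b\,\widehat h\Big)\le(1+o(1))\frac{\sqrt{ab_*}}{\pi n}.$$

Each summand of $U_n$ is $O(n^{-1}a^{-1/2})=o(r_n(a))$. Lindeberg's theorem, with uniform integrability from Bernstein's inequality, gives $\limsup\widetilde R_n(T_n^{**})\le E|Z|^q$. □

## 6 Lower bound

### 6.1 The two hypotheses

Let $\theta_n=(\beta_n,L_n,a_n)\in\mathcal K$ satisfy $\Lambda_n\ge c\log n$, so that $\lambda_n=\Lambda_n$ for large $n$. It suffices to prove $\liminf R_n(T_n,\theta_n)\ge1$ along subsequences as in Lemma 3.4(3).

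Fix $\eta>0$ and let $b$ attain the maximum in (3.6). Lemma 3.3(2) provides $u\in C_c^\infty$ and $\delta>0$ such that

$$|u(0)|>(1-\eta)c^*,\qquad|u|_\beta<L_{a,b},\qquad J_{A,b\mu,p}(u)<1-\delta.$$

If $p=0$, we take $u$ even with $u(0)<0$.

At most one of $a,b$ is positive. By Lemma 3.2 there is a radial nonnegative $g_0\in C_c^\infty$ with

$$\int g_0<1,\qquad g_0(0)=a,\qquad|g_0|_\beta^2+|u|_\beta^2<L^2,$$

and with $\Delta g_0(0)=2db$ if $b>0$. We take $g_0=0$ when $a=b=0$.

Let $\chi$ be a smooth cutoff equal to one near $0$, supported in $\{g_0>a/2\}$ if $a>0$. Let $\zeta\in C_c^\infty$ be a density supported away from $g_0$ and $\chi$. By spreading it out, we make $|\zeta|_\beta$ as small as we wish. Define

$$f_{n,0}=g_0+(a_n-a-\kappa_nu(0))\chi+m_n\zeta,$$

$$f_{n,1}=f_{n,0}+\kappa_nu(\cdot/h_n)-\kappa_nh_n^d\Big(\int u\Big)\zeta,$$

where $m_n$ makes the total mass one.

**Lemma 6.1** *For large $n$, both functions are densities and $f_{n,1}\in W(\theta_n)$. The sequence $f_{n,0}$ is bounded in every $H^{\beta'}$. Moreover, $Z_n=\sum_i\log(f_{n,1}/f_{n,0})(X_i)$ satisfies $P_{f_{n,1}}(Z_n\le(1-\delta)\Lambda_n)\to1$.*

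**Proof.** We have $m_n\to1-\int g_0>0$. The coefficient of $\chi$ tends to zero. It is positive when $a=0$, since $u(0)<0$ if $p=0$, and $A-pu(0)>0$ if $p>0$. So $f_{n,0}$ is a density, and it is bounded in every $H^{\beta'}$.

On the support of $u$,

$$G_n(x):=\frac{f_{n,0}(h_nx)}{v_n}=A_n-p_nu(0)+\frac{g_0(h_nx)-a}{v_n}.$$

This converges uniformly to $w(x)=A-pu(0)+b\mu|x|^2$, and $G_n\ge w/2$ for large $n$.

We check that $G_n+p_nu\ge0$. If $p>0$, then $g_0=0$, and this follows from Lemma 3.3(2). If $p=0<A$, it is clear. If $p=A=0$, then $b\mu>0$ because $c^*>0$. The inequality then follows from $|u(x)-u(0)|\le C|x|^2$ and $p_n\to0$. Thus $f_{n,1}$ is a density, and $f_{n,1}(0)=a_n$.

The frequencies of $u(\cdot/h_n)$ escape to infinity, so

$$|f_{n,1}|_{\beta_n}^2=|f_{n,0}|_{\beta_n}^2+|u|_{\beta_n}^2+o(1).$$

This is less than $L_n^2$ when $|\zeta|_\beta$ is small and $n$ is large.

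By (3.5), (3.4) and dominated convergence,

$$\int f_{n,1}\log\frac{f_{n,1}}{f_{n,0}}=\varepsilon_n\int\Phi_{p_n}(u,G_n)+O(\kappa_n^2h_n^{2d})=\varepsilon_n\big(J_{A,b\mu,p}(u)+o(1)\big).$$

In the same way, $\int(f_{n,1}-f_{n,0})^2/f_{n,0}=O(\varepsilon_n)$. Since $y\log^2y\le(y-1)^2$ for $y\ge0$, the variance of $Z_n$ under $f_{n,1}$ is $O(\Lambda_n)$. Chebyshev's inequality concludes. □### 6.2 Proof of (2.3)

Put $a_n'=f_{n,0}(0)=a_n-\kappa_nu(0)$, and fix a large $\beta'$. For some $L'$, we have $f_{n,0}\in W(\beta',L',a_n')$, with parameters in a compact subset of $\Theta$. The definitions of the rates and Lemma 3.4(1) give

$$\varphi_{\beta'}(a_n',1/n)\le Cn^{d/\beta'}r_n(a_n')\le Cn^{d/\beta'}\lambda_nr_n(a_n+\varphi_n)\le n^{d/\beta'+o(1)}e^{-\Lambda_n/q}\psi_n(\theta_n).$$

Let $\mathcal E_n=\{|T_n-a_n'|>\eta\psi_n(\theta_n)\}$. As $T_n$ is nearly adaptive, Markov's inequality gives

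$$P_{f_{n,0}}(\mathcal E_n)\le n^{qd/\beta'+o(1)}e^{-\Lambda_n}.$$

By Lemma 6.1,

$$P_{f_{n,1}}(\mathcal E_n)\le e^{(1-\delta)\Lambda_n}P_{f_{n,0}}(\mathcal E_n)+o(1)\le n^{qd/\beta'-c\delta+o(1)}+o(1).$$

This tends to zero once $\beta'>qd/(c\delta)$. Outside $\mathcal E_n$, for large $n$,

$$|T_n-a_n|\ge\kappa_n|u(0)|-\eta\psi_n\ge(1-3\eta)\psi_n.$$

Hence $\liminf R_n(T_n,\theta_n)\ge(1-3\eta)^q$. Letting $\eta\to0$ proves (2.3). The last assertion of Theorem 2.2 is in Lemma 3.4(1). □

### 6.3 Proof of the lower bound in Theorem 2.4

Let $0<b<b_*$. By Lemma 3.2 there is a nonnegative $g_0\in C_c^\infty$ with $\int g_0<1$, $|g_0|_\beta<L$ and $g_0(x)\sim bx^2$ at $0$. Take $\chi$ and $\zeta$ as above, with $\chi$ supported where $g_0(x)\ge bx^2/2$. Put

$$f_t=g_0+t\chi+m(t)\zeta,$$

where $m(t)$ makes the mass one. For small $t>0$, $f_t\in W(\beta,L)$ and $f_t(0)=t$.

This family is affine in $t$. At $t=a_n$, its score is bounded by $C/a_n$ and its Fisher information is

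$$i_n=\int\frac{\chi^2}{g_0+a_n\chi}+O(1)\sim\int_{\mathbb R}\frac{dx}{a_n+bx^2}=\frac\pi{\sqrt{a_nb}}.$$

Since $a_n\sqrt{ni_n}\to\infty$, a second-order expansion of the log-likelihood and Lindeberg's theorem give local asymptotic normality at the scale $(ni_n)^{-1/2}$.

The Hájek–Le Cam theorem [11, Chapter II] then states that, for every estimator,

$$\lim_{R\to\infty}\liminf_{n}\sup_{|t-a_n|\le R/\sqrt{ni_n}}E_{f_t}\big|\sqrt{ni_n}\,(T_n-t)\big|^q\ge E|Z|^q.$$

Therefore $\liminf_n\inf_{T_n}\widetilde R_n(T_n)\ge(b/b_*)^{q/4}E|Z|^q$. Letting $b\to b_*$ completes the proof. □
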